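# Exact facet conditions and new connectivity inequalities for the Generalized Directed Rural Postman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ávila, Corberán, Plana and Sanchis gave sufficient conditions for the connectivity inequalities of the Generalized Directed Rural Postman Problem to induce facets. Under their standing assumptions (a strongly connected graph and at least two arcs per customer), we give necessary and sufficient conditions for every cutset. They can be checked in polynomial time when both shores are strongly connected or all streets are two-way, whereas the general recognition problem is NP-complete. We then extend the connectivity inequalities to a larger family, which contains new facets and can improve the linear programming bound of Ávila et al. by a factor logarithmic in the number of customers. For a cutset with strongly connected shores, we also describe all the facets supported on it in terms of a set covering polyhedron, provided that the customers meeting the cutset overlap no other customer.

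**Keywords**: Generalized Rural Postman Problem, Close-Enough Arc Routing Problem, facets, set covering.

## 1 Introduction

An instance of the Generalized Directed Rural Postman Problem (GDRPP) is given by a directed graph $G=(V,A)$ with nonnegative arc costs, a depot, and arc sets $H_1,\dots,H_L$, called customers. We look for a cheapest closed walk through the depot that meets every customer. Customers may overlap.

The problem is due to Drexl [7]. Shuttleworth et al. [13] encountered it in remote meter reading, where $H_m$ contains the streets within range of meter $m$. Hà et al. [9] solved it by branch and cut under the name Close-Enough Arc Routing Problem.

The closest work to ours is that of Ávila et al. [1], who studied the polyhedron of solutions. Their main facet result, Theorem 9 of [1], gives sufficient conditions for a connectivity inequality to induce a facet. These require, in particular, that both shores of the cutset be strongly connected and that every customer have two arcs that neither cross the cutset nor appear in the inequality. They conjectured a similar result for a second family of connectivity inequalities. They also introduced parity and K-C inequalities, and left open the complexity of separating the former.

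Later polyhedral studies address the distance-constrained [5] and profitable [3] variants; see also the thesis of Reula [10]. We are not aware of an exact facet criterion for the connectivity inequalities of [1], or of an answer to either question.

In this paper we keep the standing assumptions of [1], recalled in Section 2, and prove the following.

- We characterize the facet-inducing inequalities of both connectivity families, with no hypothesis on the cutset (Theorems 1 and 2). This contains Theorem 9 of [1]. It also shows that the conjecture holds when both shores are strongly connected, although not in its literal wording.
- The conditions are checkable in polynomial time if both shores are strongly connected or all streets are two-way (Corollary 1). In general the problem is NP-complete (Theorem 3).
- We introduce the covering-connectivity inequalities, which may involve several cutsets. When the parts are strongly connected and joined in both directions to the part of the depot, and under a condition on the customers crossing between parts, we determine which of those with positive cutset coefficients, nonnegative service coefficients and positive right-hand side induce facets (Theorem 5).
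- We describe all the facets supported on a cutset with strongly connected shores, if the customers meeting it overlap no other customer (Theorem 6).
- Separating parity inequalities is NP-complete (Theorem 7). On some instances, one new facet improves the bound given by all the inequalities of the main formulation of [1] by a factor $\Omega(\log L)$ (Theorem 8).

Our facet conditions are in the spirit of those of Balas and Ng [2] for the rows of a set covering problem. The idea of importing set covering facets into a connectivity polyhedron is known from Steiner trees; see Chopra and Rao [4]. Theorem 6 uses the matching theorem of Edmonds and Johnson [8].

## 2 Problem formulation

The depot is vertex 1, and the arcs in $A_R=H_1\cup\dots\cup H_L$ are called required. For $S\subseteq V$, the sets $\delta^+(S)$, $\delta^-(S)$ and $A(S)$ contain the arcs leaving, entering and lying inside $S$. We write $\delta(S)=\delta^+(S)\cup\delta^-(S)$, $A_R(S)=A_R\cap A(S)$ and $G(S)=(S,A(S))$. From now on, $S$ is a nonempty subset of $V\setminus\{1\}$ and $T=V\setminus S$.

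A *cover* is a subset of $A_R$ that meets every customer. An arc $e$ is *spare* in a set $Y$ if $e\in Y$ and $Y\setminus\{e\}$ is a cover. We identify arc sets with their incidence vectors.

Variable $x_e$ counts the traversals of $e\in A$, and $y_e$ indicates whether $e\in A_R$ is serviced. A *tour* is an integer solution of

$$x(\delta^+(i))=x(\delta^-(i)),\qquad \forall i\in V \tag{1}$$
$$x(\delta^+(S))+y(H_m\cap A(T))\ge 1,\qquad \forall S,\ \forall m \tag{2}$$
$$x(\delta^+(S))\ge y_f,\qquad \forall S,\ \forall f\in A_R(S) \tag{3}$$
$$y(H_m)\ge 1,\qquad \forall m \tag{4}$$
$$x_e\ge y_e,\qquad \forall e\in A_R \tag{5}$$
$$x\ge 0,\quad 0\le y\le 1. \tag{6}$$

Equivalently, $x$ is a nonnegative integer circulation and $y$ is a cover contained in the component of the support of $x$ that contains the depot. These are the tours of [1]. The connectivity inequalities (2) and (3) are numbered (11) and (4) there.

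As in [1], we assume throughout that $G$ is strongly connected and that $|H_m|\ge2$ for all $m$.

## 3 The GDRPP polyhedron

The convex hull of the tours is a polyhedron, denoted GDRPP($G$). Its affine hull is defined by equations (1) [1, Theorem 1].

### 3.1 Basic properties

We begin with a shrinking argument of a kind that is customary in arc routing (see, e.g., [6]). Let $V_0,\dots,V_p$ be a partition of $V$ into *blocks* inducing strongly connected subgraphs, with $1\in V_0$. An arc joining two different blocks is a *link*, and $E$ is the set of links.

Shrinking each block to a vertex gives a multigraph $\overline G$ with arc set $E$. Let $W\subseteq\mathbb R^E$ be the solution space of the equations (1) of $\overline G$. Its dimension is $|E|-p$.

For a nonnegative integer vector $u\in W$, consider the component of its support that contains $V_0$. Let $U(u)$ be the set of required arcs that are links of this component or lie inside one of its blocks, and put $U_0=U(0)=A_R(V_0)$. A *shrunk tour* is a pair $(u,y)$ in which $y$ is a cover contained in $U(u)$.

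**Lemma 1** *The shrunk tours are the restrictions $(x_E,y)$ of the tours. A valid inequality $ax_E+\pi y\ge\pi_0$ that is strict for some tour is facet-inducing if and only if every affine function on $W\times\mathbb R^{A_R}$ that vanishes on the tight shrunk tours is a multiple of the slack $au+\pi y-\pi_0$.*

**Proof:** The restriction of a tour is a shrunk tour. Conversely, let $(u,y)$ be a shrunk tour. In each block, pair the entering copies of links with the leaving ones, join each pair by a path inside the block, and add a closed walk traversing all the arcs of the block. This gives a tour.

The restriction maps the affine hull of GDRPP($G$) onto $W\times\mathbb R^{A_R}$. Its kernel is spanned by the directed cycles inside the blocks, since the blocks are strongly connected. Adding such a cycle to a tight tour gives a tight tour, so the affine hull of the face is invariant under translation by the kernel. Hence the face and its image have the same codimension, and the stated condition says that this codimension is one. ♦

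The inequalities to which we apply Lemma 1 are all strict for some tour, as one sees by adding a cycle that crosses a cutset of the inequality.

### 3.2 Connectivity inequalities

Fix $S$ and $m$, and let $D=H_m\cap A(T)$. Theorem 9 of [1] states that (2) is facet-inducing if

- **(A1)** $G(S)$ and $G(T)$ are strongly connected,
- **(A2)** every customer has at least two arcs outside $\delta(S)\cup D$, and
- **(A3)** no set $H_q\cap A(T)$ is a proper subset of $D$.

We assume none of these. Take as blocks the strong components of $G(S)$ and of $G(T)$. A *route* is a directed cycle of $\overline G$ through $V_0$ with exactly one arc in $\delta^+(S)$.

Every directed cycle of $\overline G$ meets $\delta^+(S)$. Consequently, a nonnegative integer vector $u\in W$ is zero if $u(\delta^+(S))=0$, and is a single directed cycle if $u(\delta^+(S))=1$.

Call a route $C$ *admissible* if $U(C)\setminus D$ is a cover. The *patterns* are the sets $U(C)\setminus D$, for $C$ admissible, and the sets $Y_d=(U_0\setminus D)\cup\{d\}$, for $d\in D\cap U_0$.

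**Theorem 1** *Inequality* (2), $x(\delta^+(S))+y(D)\ge1$, *is facet-inducing for* GDRPP($G$) *if and only if*

**(a)** *$D\subseteq U_0$ and $Y_d$ is a cover for every $d\in D$,*

**(b)** *the admissible routes span $W$, and*

**(c)** *every arc of $A_R\setminus D$ is spare in some pattern.*

**Proof:** The tight shrunk tours are of two kinds.

- If $u(\delta^+(S))=0$ and $y(D)=1$, then $u=0$ and $y$ is a cover contained in some $Y_d$. Conversely, any such cover gives a tight shrunk tour, because $H_m\cap Y_d=\{d\}$.
- If $u(\delta^+(S))=1$ and $y(D)=0$, then $u$ is a cycle. The cover $y$ has an arc in $H_m\setminus D$. This arc is not in $U_0$, so the cycle passes through $V_0$. Thus $u$ is an admissible route and $y$ is a cover contained in its pattern. Conversely, all such pairs are tight.

*Necessity.* If (a) fails for $d$, then $y_d$ vanishes on the tight shrunk tours. If (b) fails, so does some linear function of $u$ that is nonzero on $W$. These functions are nonzero and have no constant term, so they are not multiples of the slack.

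If (c) fails for $e$, a tight shrunk tour has $y_e=1$ exactly when $e\in U(u)$. Since $u$ is zero or a route, all tight shrunk tours satisfy

$$y_e=\begin{cases}u_e&\text{if } e\in E,\\ u(\delta^+(V_i))&\text{if } e\in A(V_i),\ i\ge1,\\ 1&\text{if } e\in A(V_0).\end{cases}$$

The slack does not involve $y_e$. In all three situations, Lemma 1 shows that (2) is not facet-inducing.

*Sufficiency.* Let $\alpha u+\beta y-\gamma$ vanish on the tight shrunk tours. For $e\in A_R\setminus D$, condition (c) gives two tight shrunk tours that differ only in $y_e$, so $\beta_e=0$. By (a), the shrunk tours $(0,Y_d)$ give $\beta_d=\gamma$ for all $d\in D$. Each admissible route $C$ now gives $\alpha C=\gamma$. Hence $\alpha u$ and $\gamma u(\delta^+(S))$ agree on the admissible routes and, by (b), on all of $W$. The function is therefore $\gamma$ times the slack. ♦

For inequality (3) we use the same blocks and routes. Here a route $C$ is *admissible* if $U(C)$ is a cover containing $f$. The *patterns* are $U_0$ and the sets $U(C)$ with $C$ admissible.

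**Theorem 2** *Inequality* (3), $x(\delta^+(S))\ge y_f$, *is facet-inducing for* GDRPP($G$) *if and only if*

**(a)** *$U_0$ is a cover,*

**(b)** *the admissible routes span $W$, and*

**(c)** *every arc of $A_R\setminus\{f\}$ is spare in some pattern.*

**Proof:** The tight shrunk tours are the pairs $(0,y)$ with $y$ a cover in $U_0$, and the pairs $(C,y)$ with $C$ admissible and $y$ a cover in $U(C)$ containing $f$.

If (a) fails, $y_f-1$ vanishes on all of them. If (b) or (c) fails, so does the corresponding function from the previous proof. None of these is a multiple of $u(\delta^+(S))-y_f$.

Conversely, assume (a)–(c), and let $\alpha u+\beta y-\gamma$ vanish on the tight shrunk tours. Condition (c) gives $\beta_e=0$ for $e\ne f$, and then (a) gives $\gamma=0$. Thus $\alpha C=-\beta_f$ for each admissible route. By (b), the function is $-\beta_f$ times the slack. ♦

Condition (b) becomes a connectivity test when $E=\delta(S)$. This is the case under (A1). It is also the case for every $S$ if all streets are two-way, that is, if every arc has an opposite arc. Each route then consists of two arcs. Let $B$ be the bipartite graph whose nodes are the arcs of $\delta(S)$ and whose edges are the admissible routes.

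**Corollary 1** *If $E=\delta(S)$, condition* (b) *of Theorems 1 and 2 holds if and only if $G(T)$ is strongly connected and each set $\delta(V_i)$, $i\ge1$, induces a connected subgraph of $B$. In this case one can decide in polynomial time whether* (2) *or* (3) *is facet-inducing.*

**Proof:** If $T$ contains a block other than $V_0$, a link incident with it lies on a directed cycle of $\overline G$ but on no route, so (b) fails.

Let $T=V_0$. The sets $\delta(V_1),\dots,\delta(V_p)$ partition $E$, and no edge of $B$ joins two of them. The edge vectors of a bipartite graph have rank equal to the number of nodes minus the number of components. Since $\dim W=|E|-p$, condition (b) says that $B$ has exactly $p$ components.

Finally, there are at most $|A|^2$ routes, so all the patterns can be listed. ♦

**Corollary 2** *Conditions* (A1)–(A3) *imply those of Theorem 1. Moreover,* (3) *is facet-inducing if* (A1) *holds, every customer meets $A(T)$, and $|H_q\setminus\delta(S)|\ge2$ for all $q$.*

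**Proof:** In both cases, the cardinality assumption makes $B$ complete bipartite and makes each arc in (c) spare in the pattern of some route. Under (A1) we have $U_0=A_R(T)$. Condition (a) of Theorem 1 is then equivalent to (A3), and that of Theorem 2 says that every customer meets $A(T)$. ♦

The second statement is the conjecture of [1, Section 3.2], except that strong connectivity is asked there of $G$ and $G(T)$. This is probably a misprint for (A1), and the literal version is false. Take two-way streets 1–2, 2–3, 1–4 and 1–5, the single customer $\{(2,3),(1,5)\}$, $S=\{2,3,4\}$ and $f=(2,3)$. No admissible route visits the block $\{4\}$, so (b) fails.

Theorem 1 gives facets outside the scope of [1] even for a single customer. In both of the following examples $G(T)$ is strongly connected, and $x(\delta^+(S))\ge1$ induces a facet by Theorem 1 and Corollary 1.

- A meter can be read from all the streets at a junction $v$, so $H_1=\delta(v)$, and $S=\{v\}$. Here (A2) fails.
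- A meter can be read from two vertex-disjoint two-way streets that no arc joins, and $S$ consists of their four ends. Here (A1) fails.

The next result shows that, unless P = NP, Corollary 1 has no polynomial counterpart for arbitrary cutsets.

**Theorem 3** *Deciding whether a given inequality* (2) *is facet-inducing is NP-complete. This holds even if $S=V\setminus\{1\}$, the customers are pairwise disjoint, and* (A2) *and* (A3) *are satisfied.*

**Proof:** By Theorem 1, a certificate consists of $|E|-p$ linearly independent admissible routes and one pattern for each arc in (c). So the problem is in NP.

Consider a CNF formula with $n$ variables and $L$ clauses. Create the depot, vertices $v_0,\dots,v_n$, a directed cycle $\Gamma_\ell$ for each literal $\ell$, and one more directed cycle $\Gamma_*$. Each cycle has $2L$ numbered arcs and a marked vertex, $w_\ell$ or $w_*$.

For both literals $\ell$ of variable $i$, add the arcs $(v_{i-1},w_\ell)$ and $(w_\ell,v_i)$. Add also $(1,v_0)$, $(v_n,w_*)$, $(w_*,1)$ and $g=(v_n,1)$. Customer $H_q$ consists of the arcs numbered $2q-1$ and $2q$ in $\Gamma_*$ and in each $\Gamma_\ell$ with $\ell$ in clause $q$.

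For $S=V\setminus\{1\}$ we have $D=\emptyset$, so (a) holds, as do the restrictions in the statement. There are $4n+4$ links and $3n+3$ blocks, and hence $\dim W=n+2$.

A route chooses one literal of each variable, and then returns either through $\Gamma_*$ or through $g$. All the routes through $\Gamma_*$ are admissible, and their patterns establish (c). One of them and the $n$ routes obtained from it by changing a single literal are linearly independent. They therefore span the hyperplane $u_g=0$ of $W$.

It follows that (b) holds if and only if some route through $g$ is admissible, that is, if and only if the formula is satisfiable. ♦

### 3.3 Covering-connectivity inequalities

Inequality (2) expresses the needs of one customer at one cutset. We now treat several customers and cutsets together.

Let $S_0,\dots,S_p$, $p\ge1$, be a partition of $V$ with $1\in S_0$. Given $z\in\mathbb Z_+^p$, call an arc *open* if each of its ends is in $S_0$ or in a set $S_i$ with $z_i\ge1$. A *plan* is a pair $(z,y)\in\mathbb Z_+^p\times\{0,1\}^{A_R}$ in which the open arcs with $y_e=1$ form a cover. Let $Q=Q(S_1,\dots,S_p)$ be the convex hull of the plans.

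The 0–1 plans are closed under raising coordinates to 1, so they are the solutions of a set covering problem. Thus $Q$ is a set covering polytope plus the nonnegative orthant of the variables $z$. It is full-dimensional, because the all-ones plan remains a plan when one $z_i$ is raised or one $y_e$ is lowered. For $p=1$ and $S_1=S$, the plans are the integer solutions of

$$z\ge0,\quad 0\le y\le1,\quad y(H_m)\ge1,\quad z+y(H_m\cap A(T))\ge1\qquad\forall m. \tag{7}$$

With each valid inequality $\lambda z+\pi y\ge\pi_0$ for $Q$ we associate the *covering-connectivity inequality*

$$\sum_{i=1}^p\lambda_i\,x(\delta^+(S_i))+\pi y\ge\pi_0. \tag{8}$$

**Theorem 4** *Covering-connectivity inequalities are valid for* GDRPP($G$).

**Proof:** Given a tour, set $z_i=x(\delta^+(S_i))$. A serviced arc is connected to the depot, so $z_i\ge1$ whenever it has an end in $S_i$, $i\ge1$. Hence $(z,y)$ is a plan. ♦

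**Theorem 5** *Suppose that $G(S_0),\dots,G(S_p)$ are strongly connected and that each $S_i$, $i\ge1$, has arcs to and from $S_0$. Take these sets as blocks. Let $\lambda>0$, $\pi\ge0$ and $\pi_0>0$. Suppose that every required link $e$ has $\pi_e=0$, and that each customer containing $e$ has at least two arcs with zero coefficient in $A(S_i)\cup A(S_j)$, where $S_i$ and $S_j$ are the blocks joined by $e$.*

*Then* (8) *is valid and facet-inducing for* GDRPP($G$) *if and only if*

**(i)** *$\lambda z+\pi y\ge\pi_0$ is valid and facet-inducing for $Q$,*

**(ii)** *whenever a link joins $S_i$ and $S_j$ with $i,j\ge1$, some tight plan has $z_i=z_j=1$, and*

**(iii)** *for each $i\ge1$ and $e\in A_R(S_i)$ with $\pi_e=0$, some tight plan has $z_i=1$ and $y_e=0$.*

**Proof:** Write $z_i(u)=u(\delta^+(S_i))$. The cycles $S_0\to S_i\to S_0$ show that $u\mapsto z(u)$ maps $W$ onto $\mathbb R^p$.

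Given a plan $(z,y)$, let $Y^*$ consist of the open required arcs $e\notin E$ with $y_e=1$ or $\pi_e=0$. Every customer has an open arc $g$ with $y_g=1$. Either $g\in Y^*$, or $g$ is a link and the customer has two arcs in $Y^*$. Hence $Y^*$ is a cover, and every $e\in Y^*$ with $y_e=0$ is spare in it.

For each $i$ with $z_i\ge1$, choose a link from $S_0$ to $S_i$ and a link back. Together with $Y^*$ they form a shrunk tour, which we call a *star* of the plan. The left-hand side of (8) at a star is at most $\lambda z+\pi y$. With Theorem 4, this shows that (8) is valid if and only if $\lambda z+\pi y\ge\pi_0$ is valid for $Q$. We may therefore assume that both are valid.

It follows that the stars of a tight plan are tight. They agree with the plan in $z$ and in every $y_e$ with $\pi_e>0$, so tight plans have $z\le1$. Conversely, a tight shrunk tour $(u,y)$ gives the tight plan $(z(u),y)$.

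*Necessity.* Let an affine function $\psi(z,y)$ vanish on the tight plans. Then $\psi(z(u),y)$ vanishes on the tight shrunk tours and is a multiple of the slack by Lemma 1. Since $u\mapsto z(u)$ is onto, $\psi$ is a multiple of $\lambda z+\pi y-\pi_0$. This proves (i).

If (ii) fails for a link $a$, then $u_a$ vanishes on the tight shrunk tours. If (iii) fails, $y_e-z_i(u)$ does. Both functions are nonzero and have no constant term, which contradicts Lemma 1 because $\pi_0>0$.

*Sufficiency.* Let $\alpha u+\beta y-\gamma$ vanish on the tight shrunk tours. By (i), and since $\pi_0>0$ and $\lambda\neq0$, the tight plans lie in no hyperplane $z_i=0$ or $y_e=1$. Together with (iii), this gives, for each required $e\notin E$ with $\pi_e=0$, a tight plan in which $e$ is open and $y_e=0$. Deleting the spare arc $e$ from the cover of one of its stars shows that $\beta_e=0$.

Next, vary the links in a star of a tight plan with $z_i=1$. We find that $\alpha$ is constant on the links from $S_0$ to $S_i$, and also on those from $S_i$ to $S_0$. The function $u(\delta^+(S_i))-u(\delta^-(S_i))$ is zero on $W$. Adding a multiple of it, we may take the first constant to be 0. Call the second one $\mu_i$.

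For a link $a$ from $S_i$ to $S_j$, $i,j\ge1$, take a star of the plan given by (ii). Replace its links $S_i\to S_0$ and $S_0\to S_j$ by $a$. The result is a tight shrunk tour, so $\alpha_a=\mu_i$. Therefore $\alpha u=\mu z(u)$.

Each required link $a$ is traversed, but not serviced, by one of the tight shrunk tours just built. Servicing it preserves tightness, so $\beta_a=0$.

We have shown that $\beta_e=0$ whenever $\pi_e=0$. Hence $\mu z+\beta y-\gamma$ has the same value at a tight plan as at its stars, namely zero. By (i), it is a multiple of $\lambda z+\pi y-\pi_0$, and Lemma 1 completes the proof. ♦

Theorem 9 of [1] corresponds to the case in which $p=1$ and the facet of $Q$ is a row of (7). Theorem 5 applies equally to the other facets of $Q$.

For example, assume (A1) and let there be three customers, consisting of the arcs $\{a,b\}$, $\{b,c\}$ and $\{a,c\}$ of $A(T)$, each together with two arcs of $A(S)$. Then

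$$2x(\delta^+(S))+y_a+y_b+y_c\ge2$$

is facet-inducing. An example with many cutsets appears in Section 4.2.

### 3.4 Parity inequalities and the facets of a cutset

Let $F\subseteq\delta(S)\cap A_R$, and let $\mathcal F$ be a nonempty family of customers whose intersections with $\delta(S)$ are nonempty, pairwise disjoint and disjoint from $F$. If $|F|+|\mathcal F|$ is odd, the *parity inequality*

$$x(\delta(S))\ge 2y(F)-|F|+\sum_{H\in\mathcal F}\big(1-2y(H\setminus\delta(S))\big)+1 \tag{9}$$

is valid [1, Theorem 10]. We say that a facet is *supported on* $\delta(S)$ if it is induced by an inequality in the variables $x_{\delta(S)}$ and $y$.

**Theorem 6** *Suppose that $G(S)$ and $G(T)$ are strongly connected and that each customer meeting $\delta(S)$ is disjoint from all the other customers. Then the projection of* GDRPP($G$) *onto $(x_{\delta(S)},y)$ is described by*

- *the equation $x(\delta^+(S))=x(\delta^-(S))$ and the inequalities* (5) *and* (6) *in these variables,*
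- *the inequalities* (3) *and* (9) *associated with $S$, and*
- *the inequalities* (8) *associated with the facets of $Q(S)$.*

*In particular, these inequalities induce all the facets supported on $\delta(S)$.*

The proof uses the following theorem of Edmonds and Johnson [8]; see also [12, Chapter 36]. Let $M$ be an integer matrix in which the absolute values in each column add up to at most 2. Let $b$ be an integer vector, and let each $c_j$ be a positive integer or $\infty$. The integer hull of $\{w: Mw=b,\ 0\le w\le c\}$ is obtained by adding the inequalities

$$\sum_{j\in O\setminus F}w_j+\sum_{j\in F}(c_j-w_j)\ge1. \tag{10}$$

Here $O$ is the set of columns with odd sum over a set $J$ of rows, and $F\subseteq O$ is such that $b(J)+c(F)$ is finite and odd.

**Proof:** Take $T$ and $S$ as blocks, and write $\delta=\delta(S)$ and $t=u(\delta^+(S))$. By Lemma 1, the projection is the convex hull of the shrunk tours. All the listed constraints are valid, so it remains to show that every point satisfying them lies in this hull.

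Let $N$ be the union of the customers that meet $\delta$. For $a\in\delta$, put $s_a=u_a-y_a$, where $y_a=0$ if $a\notin A_R$. Let $P$ be the polyhedron of the vectors $(u,y_N)$ defined, with slack variables $r_H$, by

$$(s+y)(\delta^+(S))-(s+y)(\delta^-(S))=0,\qquad y(H)-r_H=1\quad(H\cap\delta\ne\emptyset),$$

together with $s,r\ge0$ and $0\le y_N\le1$. We call the first equation the balance row. Let $P_I$ be the integer hull of $P$.

*Step 1: $P\cap\{t=1\}$ is integral.* The balance row splits into $(s+y)(\delta^+(S))=1$ and $(s+y)(\delta^-(S))=1$. Each variable occurs in at most one of these two rows and in at most one customer row. Apart from unit columns and their negatives, the matrix is the incidence matrix of a bipartite graph, so it is totally unimodular.

*Step 2: $P_I$ is obtained from $P$ by adding* (9). The Edmonds–Johnson theorem applies to $P$. Each inequality (10) holds for all the integer solutions of the rows in $J$ and the bounds. If $J$ contains only the balance row, or only customer rows, these rows have disjoint supports and are totally unimodular. In that case (10) is redundant.

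So let $J$ consist of the balance row and a nonempty family $\mathcal F$ of customers. Then $O$ contains the following variables:

- all the $s_a$;
- $r_H$ and the $y_e$ with $e\in H\setminus\delta$, for each $H\in\mathcal F$;
- the $y_a$ of the required arcs of $\delta$ that are in no customer of $\mathcal F$.

Only variables $y$ have finite upper bounds, so $F$ can be regarded as an arc set. Suppose that it contains $k\ge1$ arcs of $H\setminus\delta$ for some $H\in\mathcal F$. The terms of (10) in $r_H$ and $y_H$ then add up to at least

$$y(H)-1+k-y(F\cap H)\ \ge\ y(H\cap\delta)+k-1.$$

If $k\ge2$, the inequality is redundant. If $k=1$, delete $H$ from $\mathcal F$ and the arc from $F$. This preserves the parity condition and replaces those terms by $y(H\cap\delta)$, so the new inequality implies the old one.

We may thus assume that $F\subseteq\delta$. Substituting for $s$ and $r$ now turns (10) into (9).

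*Step 3: points with $t\ge1$.* The vertices of $P_I\cap\{t\ge1\}$ are vertices of $P_I$ or of $P_I\cap\{t=1\}$. By Step 1, the latter polyhedron equals $P\cap\{t=1\}$ and is integral. Hence $P_I\cap\{t\ge1\}$ is the convex hull of its integer points.

Let $\Sigma$ be the convex hull of the covers. We claim that $(u,y)$ is in the projection whenever

$$t\ge1,\qquad (u,y_N)\in P_I,\qquad y\in\Sigma. \tag{11}$$

Indeed, $(u,y_N)$ is then a convex combination of integer points of $P$ with $t\ge1$. The rest of $y$ is a convex combination of subsets of $A_R\setminus N$ that meet all the remaining customers. Any point of the first kind and any set of the second kind together form a shrunk tour, which proves the claim.

A point satisfying the listed constraints has $(t,y)\in Q(S)$, and hence $y\in\Sigma$. If $t\ge1$, it satisfies (11) by Step 2.

*Step 4: points with $t<1$.* Let $(u,y)$ satisfy the listed constraints with $t<1$. By (3) and (5), $y_e\le t$ for every $e\in A_R\setminus A(T)$.

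Write $(t,y)$ as a convex combination of plans. If $t=0$, then $u=0$ and all these plans are covers contained in $A(T)$, so we are done. Let $t>0$. The plans with $z\ge1$ have total weight at most $t$. Set $z=1$ in these and in a suitable portion of the others, so that the weight of $z=1$ becomes exactly $t$. We obtain

$$y=(1-t)y^0+ty^1,$$

where $y^1\in\Sigma$ and the restriction of $y^0$ to $A(T)$ is a convex combination of covers.

For $e\in A_R\setminus A(T)$, reset $y^0_e=0$ and $y^1_e=y_e/t\le1$. The displayed equation still holds, and $(0,y^0)$ is now in the projection. No coordinate of $y^1$ has decreased, so $y^1$ remains in $\Sigma$. Moreover, $(u/t,y^1_N)\in P\cap\{t=1\}$, so $(u/t,y^1)$ satisfies (11) by Step 1. Hence $(u,y)=(1-t)(0,y^0)+t(u/t,y^1)$ is in the projection.

The last assertion of the theorem follows from Farkas' lemma. ♦

When no two customers overlap, the description is fully explicit.

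**Corollary 3** *If the customers are pairwise disjoint and $G(S)$ and $G(T)$ are strongly connected, every facet supported on $\delta(S)$ is induced by one of* (2)–(6) *or* (9).

**Proof:** It suffices to show that (7) describes $Q(S)$, and we do so by systematic sampling. Let $(t,y)$ satisfy (7). For each customer, place consecutive half-open intervals of lengths $y_e$ on the real line, starting at 0 and taking the arcs of $A(T)$ first.

Draw $\theta$ uniformly from $[0,1)$. Select $e$ if its interval contains a number congruent to $\theta$ modulo 1. Set $z=1$ if $\theta\ge1-t$, and $z=0$ otherwise.

By (7), each customer has an arc whose interval contains $\theta$, and this arc is in $A(T)$ when $z=0$. We obtain a random plan with mean $(\min\{t,1\},y)$. Therefore $(t,y)\in Q(S)$. ♦

## 4 Consequences for cutting-plane algorithms

### 4.1 Separation of parity inequalities

When customers overlap on the cutset, the parity inequalities are hard to separate. This answers the question in [1, Section 5.1.2].

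**Theorem 7** *Deciding whether a rational solution of* (1)–(6) *violates some parity inequality is NP-complete.*

**Proof:** Membership in NP is clear. We reduce from Exact Cover by 3-Sets on $\{1,\dots,3n\}$. We may assume that every element lies in a triple and, after adding disjoint triples of new elements, that $n\ge3$ is odd.

Take directed cycles on $v_1,\dots,v_{3n}$ and on $w_1,\dots,w_{3n}$, with depot $v_1$, and add the arcs $(v_i,w_i)$ and $(w_i,v_i)$ for every $i$. Each triple defines a customer formed by the six arcs of its elements. Put $x=1$ on the two cycles and $x=y=1/6$ on the other arcs. Then $x(\delta^+(S))\ge1$ for every $S$, and (1)–(6) hold.

Let $X$ be the set of arcs of $\delta(S)$ that are neither in $F$ nor in a customer of $\mathcal F$. Inequality (9) can be written as

$$x(X)+\sum_{a\in F}(x_a+1-2y_a)+\sum_{H\in\mathcal F}\big(x(H\cap\delta(S))+2y(H\setminus\delta(S))-1\big)\ge1.$$

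All the terms are nonnegative at our point. If the inequality is violated, $\delta(S)$ contains no arc of the two cycles, so $S=\{w_1,\dots,w_{3n}\}$. The triples in $\mathcal F$ are then pairwise disjoint. If they were not an exact cover, at least six arcs would lie in $X\cup F$, each contributing at least $1/6$. So a violated inequality yields an exact cover.

Conversely, an exact cover $\mathcal F$, with this $S$ and $F=\emptyset$, makes the left-hand side zero. ♦

### 4.2 Lower bounds

Besides (9), the algorithm of [1] uses dominance inequalities, of the form $y_e+y_f\le1$, and K-C inequalities. The latter are defined by a partition $M_0,\dots,M_K$ of $V$, with $K\ge3$. Let $A^{0K}$ be the set of arcs between $M_0$ and $M_K$. A K-C inequality has the form

$$\kappa(x)\ge(K-2)\sum_{i=1}^r(2\omega_i-1)+2\sum_{j=1}^{K-1}\nu_j, \tag{12}$$

with $r\ge2$ even. Its terms are as follows.

- The function $\kappa$ gives coefficient $K-2$ to the arcs in $A^{0K}$, and $|i-j|$ to any other arc from $M_i$ to $M_j$.
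- Each $\omega_i$ is either $y_e$ with $e\in A^{0K}$, or $1-y(H\setminus A^{0K})$ for a customer $H$. These arcs and customers are pairwise disjoint within $A^{0K}$.
- Each $\nu_j$ is either $y_e$ with $e\in A_R(M_j)$, or $1-y(H\setminus A(M_j))$ for a customer $H$, or, if $1\in M_j$, possibly the constant 1.

**Lemma 2** *If $(x,y)$ satisfies* (1)–(6)*, then $(2x,y)$ satisfies* (1)–(6), (9) *and* (12).

**Proof:** The claim is clear for (1)–(6). For (12), constraints (4) and (5) give $\sum_i\omega_i\le x(A^{0K})$. Constraints (2) and (3) give $\nu_j\le x(\delta^+(M_j))$ unless $1\in M_j$, in which case $\nu_j\le1$. The right-hand side of (12) is therefore at most

$$2(K-2)\,x(A^{0K})+2\sum_{j=1}^{K-1}x(\delta^+(M_j))-(K-2)r+2\ \le\ 2\kappa(x).$$

In the same way, the right-hand side of (9) is at most $2x(\delta(S))-|F|-|\mathcal F|+1\le2x(\delta(S))$. ♦

Thus parity and K-C inequalities can at most double the bound given by (1)–(6). No such limit holds for the new inequalities.

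**Theorem 8** *For each $k\ge2$ there is an instance with $L=\binom{2k}{k}$ pairwise disjoint customers with the following properties.*

- *The relaxation formed by* (1)–(6)*, all parity, K-C and dominance inequalities, and all valid inequalities for the convex hull of the covers has value at most 4.*
- *Adding one facet-inducing inequality* (8) *raises this value to the optimum, $k+1>\frac12\log_2L$.*

**Proof:** Take the depot and $2k$ disjoint directed cycles with vertex sets $S_1,\dots,S_{2k}$, each of length $2\binom{2k-1}{k-1}$. Join one vertex of each cycle to the depot in both directions. The arcs entering the depot cost 1, and all other arcs cost 0. For each $k$-subset $I$ of $\{1,\dots,2k\}$, create a customer $H_I$ with two arcs of its own on each cycle $i\in I$.

A set of indices meets all the $k$-subsets if and only if it has at least $k+1$ elements. Hence $\sum_i z_i\ge k+1$ is valid for $Q$; this is a classical rank inequality for set covering (see Sassano [11]). Its tight plans include every $(z,y)$ in which $z$ is a 0–1 vector with $k+1$ ones and $y$ has at most one zero. Since $k+1<2k$, these plans affinely span the hyperplane, which gives condition (i) of Theorem 5. They also give (iii), while (ii) is vacuous and no link is required. Therefore

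$$\sum_{i=1}^{2k}x(\delta^+(S_i))\ge k+1$$

is facet-inducing. Its left-hand side is the objective function, so the optimum is $k+1$.

Now put $x_e=1/k$ and $y_e=1/(2k)$ throughout. This point has cost 2, and it clearly satisfies (1) and (3)–(6).

To check (2) for $S$ and $H_I$, consider each $i\in I$. If $S$ meets $S_i$, the strongly connected graph $G(S_i\cup\{1\})$ has an arc in $\delta^+(S)$. Otherwise, both arcs of $H_I$ on cycle $i$ are in $A(T)$. In either case $i$ contributes at least $1/k$ to the left-hand side, and different indices contribute through different arcs. So (2) holds.

By Lemma 2, the point $(2x,y)$, of cost 4, satisfies all parity and K-C inequalities. The dominance inequalities hold because $y\le1/2$. Finally, the customers are disjoint and $y(H_I)=1$ for all $I$, so $y$ is a convex combination of covers. ♦

## 5 Conclusions

We have replaced the sufficient facet conditions of [1] for connectivity inequalities by exact ones. They can be tested in polynomial time for strongly connected shores and for two-way street networks, while recognizing the facets among inequalities (2) is NP-complete in general. The covering-connectivity inequalities supply further facets, which on some instances improve the bound by an unbounded factor. Together with known inequalities, they describe all the facets supported on a cutset with strongly connected shores whose customers overlap no other customer.

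We do not have a complete description when the customers meeting the cutset overlap others, and we have not tested the new inequalities computationally. Both are natural subjects for further work.
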